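# DYNAMIC VEHICLE ROUTING WITH IMBALANCED DEMAND: EXACT HEAVY TRAFFIC DELAY AND A CONTINUUM OF EXPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a fixed fleet in a convex planar region when serving a demand may move the vehicle from the demand's location to a different release point. Arrivals form a renewal process with finite variance, service times are bounded, and the location density is bounded above and below. The law of the release point is assumed to have a component that does not depend on the location. If locations and release points have the same law, the optimal system time $T^*$ grows at least like $(1-\rho)^{-2}$ in the load $\rho$, as in the dynamic traveling repairman problem. We show that imbalance between the two laws changes this behavior. If they differ by a definite amount away from finitely many curves, then $(1-\rho)T^*$ converges to an explicit constant, given by a Kantorovich potential. If their difference vanishes no faster than the power $\alpha\ge1$ of the distance to these curves, then $T^*$ is at most $(1-\rho)^{-(2\alpha+1)/(\alpha+2)}$ up to logarithms. Examples attain this order, so every exponent between 1 and 2 occurs.

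DYNAMIC VEHICLE ROUTING; PICKUP AND DELIVERY; HEAVY TRAFFIC; OPTIMAL TRANSPORT

AMS SUBJECT CLASSIFICATION: PRIMARY 60K25; SECONDARY 60D05, 49Q22, 90B06

## 1. Introduction

A fleet that serves scattered requests loses time driving from one job to the next. It can reduce this loss by letting requests accumulate, since the next job is then closer. Near saturation there is little time to lose, and the backlog needed for efficient driving can be much larger than the backlog caused by random arrivals.

Many jobs do not end where they begin. Taxis carry passengers, trucks haul loads, and repair crews take broken equipment to a shop. If more jobs end in some district than begin there, empty vehicles must flow out of it. This paper determines how such a flow affects the optimal delay.

**1.1. The dynamic traveling repairman problem and its relatives.** In the dynamic traveling repairman problem (DTRP), every job ends where it begins. Bertsimas and van Ryzin [2] showed that its optimal system time has order $(1-\rho)^{-2}$. In [3] they extended this to general location densities and renewal arrivals. They found that the density affects only the constant and that interarrival variability is absent from the leading term. They report the same order for capacitated vehicles. Cachon, Cetin and Yu [5] show that the order drops when demands may be served from a distance.

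For unit-capacity pickup and delivery, Swihart and Papastavrou [15] treat uniform origins and destinations. Pavone, Treleaven and Frazzoli [14] treat identical distributions in three dimensions. For different distributions, Treleaven, Pavone and Frazzoli [16] found the stability condition, which contains a Wasserstein distance. We know of no result that gives the order of the optimal delay in that case, apart from instances that reduce to an ordinary queue. In Kanoria's related model of dynamic matching [10], both sides are uniform, and a planar stock of $N$ points gives optimal distance of order $N^{-1/2}$.

**1.2. Overview and contribution of this paper.** Let $f$ be the law of a demand's location $X$, and $g$ the law of the point $Y$ at which it releases the vehicle. Let $u$ be a Kantorovich potential for moving $g$ to $f$. We assign to a demand with service time $s$ the *work* $w=s+u(X)-u(Y)$.

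Suppose that, away from finitely many curves, $|f-g|$ is at least a multiple of the power $\alpha$ of the distance to them. Under the five assumptions of Section 2 we prove the following.

* If $\alpha<1$, then with $m$ vehicles
$$\lim_{\rho\to1}(1-\rho)T^*=\frac{\bar w^2c_a^2+\operatorname{Var}w}{2m\,w^*}.\tag{1}$$
Here $\bar w=Ew$, $c_a$ is the coefficient of variation of the interarrival times, and $w^*$ is the essential supremum of the expected work given what is seen on arrival (Theorem 4).
* If $\alpha\ge1$, then $T^*\le C(1-\rho)^{-(2\alpha+1)/(\alpha+2)}$ up to logarithms (Theorem 3). This exponent is attained for every $\alpha\geq1$ (Theorem 5).

Thus, in contrast with [3], the demand distribution decides the exponent, and interarrival variability can enter the leading term. The inverse square law is also fragile. If each job of the DTRP independently sends its vehicle to a depot with some fixed positive probability, however small, then (1) holds.

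The reason is geometric. A vehicle that must travel along a flow line anyway loses nothing by moving forward, and loses only a second-order amount by moving sideways. We group demands into long thin boxes aligned with the flow. In the setting of (1), a reserve of $o(1/(1-\rho))$ demands then makes the avoidable travel per demand $o(1-\rho)$. We need no smoothness of the optimal flow, and $Y$ may depend on $X$.

Several ingredients are borrowed. Defining workload by a dual variable follows Harrison and López [9], and the factor $1/w^*$ is familiar from size-based scheduling [12]. Theorem 2 adapts the nearest-neighbor count of [3]. Lemma 1 is a form of a standard estimate for transport rays [6]. Lemma 4 uses a dyadic matching argument in the manner of Laczkovich [11]. Sampling from a transport plan toward the current stock appears in Gupta et al. [8], and our cycles use Nummelin's splitting [13].

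Section 3 gives lower bounds and Section 4 constructs the policy. Section 5 contains applications, and Section 6 shows that the exponents are tight.

## 2. Notation and definitions

**2.1. Problem definition.** We make the following assumptions.

1. The region $\mathcal A\subset\mathbb R^2$ is compact and convex with nonempty interior. It contains $m$ vehicles of unit speed, and initially no demands.
2. Demands arrive at epochs $a_1<a_2<\cdots$, with $a_0=0$. The variables $\lambda(a_i-a_{i-1})$ are i.i.d. with mean 1 and variance $c_a^2<\infty$. Their law is fixed, and only $\lambda$ varies.
3. Demands are i.i.d. copies of $(\xi,Y,s)$, independent of the epochs. The mark $\xi$ is seen on arrival and includes the location $X\in\mathcal A$. Service starts at $X$, lasts a time $s$ without interruption, and leaves the vehicle at $Y\in\mathcal A$. The time $s$ is bounded, $s\ge|X-Y|$, and $\bar s=Es>0$. Whatever $\xi$ does not reveal about $(Y,s)$ is learned during service.
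4. The density $f$ of $X$ is bounded above and away from zero on $\mathcal A$. The law $g$ of $Y$ may be singular. We also write $f$ for the law of $X$.
5. There are $\kappa_0>0$ and a probability measure $\nu$ with $P(Y\in\cdot\mid X)\ge\kappa_0\nu(\cdot)$.

Assumption 5 holds if $X$ and $Y$ are independent, or if they have a joint density bounded below. It fails for the DTRP itself, where $Y=X$. Only the upper bounds use it.

A policy is any non-anticipating rule, possibly randomized and history dependent. If $N(t)$ is the number of demands present at time $t$, the policy's system time is
$$T=\limsup_{t\to\infty}\frac1{\lambda t}\int_0^tEN(t')\,dt'.$$
The infimum over policies is $T^*$. The letters $c,C$ denote positive constants independent of $\lambda$, and $|E|$ denotes outer area.

**2.2. Work and waste.** We use Kantorovich–Rubinstein duality [17]: for probability measures $\beta,\beta'$ on $\mathcal A$, the least mean distance under a coupling equals $\max\int v\,d(\beta'-\beta)$ over 1-Lipschitz functions $v$ on $\mathbb R^2$. Fix a maximizer $u$ of $\int u\,d(f-g)$, and put
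$$w=s+u(X)-u(Y)\ge0,\qquad e(y,x)=|x-y|-u(x)+u(y)\ge0 .$$
We call $e(y,x)$ the *waste* of an empty trip from $y$ to $x$. It obeys the triangle inequality. The terms in $u$ telescope along a route. Hence the time a vehicle needs for a sequence of services and straight empty trips equals total work plus total waste, up to $\operatorname{diam}\mathcal A$.

Set $\bar w=Ew$, $\rho=\lambda\bar w/m$ and $\varepsilon=1-\rho$. This is the load of [16]. Further, let
$$w^*=\operatorname{ess\,sup}E[w\mid\xi],\qquad \sigma^2=\bar w^2c_a^2+\operatorname{Var}w,\qquad \Delta_l=w_l-m(a_{l+1}-a_l).$$
For $0\le\gamma<1/2$ let $V^\gamma=\sup_{n\ge0}\sum_{l=1}^n(\Delta_l+2\gamma\bar w\varepsilon)$. By Kingman's heavy traffic theorem [1, §X.7], $\varepsilon V^\gamma$ converges in law and in expectation as $\varepsilon\to0$, with
$$\varepsilon EV^\gamma\to\frac{\sigma^2}{2\bar w(1-2\gamma)}.\tag{2}$$
In particular, $\varepsilon V^\gamma$ is uniformly integrable along every sequence $\varepsilon\to0$.

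**2.3. Imbalanced demand.**

*Definition 1.* Demand is *imbalanced of order* $\alpha\ge0$ if there is a closed set $\Gamma\supset\partial\mathcal A$ with two properties.

* The $d$-neighborhood of $\Gamma$ has area $O(d)$ as $d\to0$.
* On each component of $\mathcal A\setminus\Gamma$, one of the measures $f-g$ and $g-f$ is at least $c\,\operatorname{dist}(x,\Gamma)^\alpha dx$.

A finite union of points and rectifiable curves has the first property. Imbalance of one order implies imbalance of every larger order.

## 3. Heavy traffic lower bounds

**3.1. A workload bound.**

**Theorem 1.** *Under assumptions 1–4, $\liminf_{\rho\to1}(1-\rho)T^*\ge\sigma^2/(2mw^*)$.*

*Proof.* Let $U(t)$ be the total work of the demands present at time $t$. Among the demands arriving in $[t',t]$, those that one vehicle completes by time $t$ have total work at most $t-t'+\operatorname{diam}\mathcal A$. Hence $U(t)\ge V(t)-C$, where $V(t)$ is the workload of a single server of speed $m$ fed with the works $w_i$. The time average of $V(t)$ converges almost surely to $\rho EV^0+\lambda Ew^2/(2m)$ [4].

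Given the history, a demand whose service has not begun has expected work $E[w\mid\xi]\le w^*$. So $EU(t)\le w^*EN(t)+C$. Fatou's lemma gives $\lambda w^*T\ge\rho EV^0-C$. Now use (2) and $\lambda\to m/\bar w$. ∎

**3.2. A nearest-neighbor bound.** The next bound applies to a part of the region that carries little flow.

**Theorem 2.** *Under assumptions 1–4, let $g$ have a bounded density. Let $v$ be 1-Lipschitz, and let $v$ attain its minimum over $\mathcal A$ at every point of a Borel set $\mathcal S\subset\mathcal A$. Then for $1/2\le\rho<1$,*
$$T^*+1\ge\frac{c\,f(\mathcal S)^3}{\delta^2},\qquad\text{where }\ \delta=\frac m\lambda-\bar s-\int v\,d(f-g),$$
*and $c$ does not depend on $v$ or $\mathcal S$.*

*Proof.* Take a policy with $T<\infty$ and let $r>0$. Call $(i,j)$ a *close pair* if some vehicle serves $j$ directly after $i$ and $|Y_i-X_j|\le r$. When the second of the two arrives, the first is either present or the last demand completed by some vehicle. The new arrival is independent of all earlier data, and $f,g$ are bounded. So the expected number of close pairs completed by time $t$ is at most
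$$Cr^2E\sum_{a_l\le t}(N(a_l-)+m).$$

Let a demand spend time $T'$ in the system before $t$, and let $K'$ later arrivals up to time $t$ find it present. Then $K'+1$ is a stopping time for the subsequent interarrival times. The first $K'+1$ of these, each truncated at 1, sum to at most $T'+1$. Wald's identity gives $EK'\le C(ET'+1)$. Hence the expected number of close pairs is at most $Cr^2(T+1)t$ for large $t$.

For $x,y\in\mathcal A$,
$$|x-y|\ge v(x)-v(y)+r1\{x\in\mathcal S\}-r1\{|x-y|\le r\}.$$
Sum this over the gaps between consecutive services up to time $t$, and add the service times. The total is at most $mt$. Take expectations and let $t\to\infty$ along a sequence with $EN(t)/t\to0$. This gives
$$\delta\ge r\big(f(\mathcal S)-Cr^2(T+1)\big).$$
Choose $r^2=f(\mathcal S)/(2C(T+1))$. ∎

## 4. Heavy traffic policies

**4.1. Preliminary lemmas.** Call the directed segment $[y,x]$ *tight* if $e(y,x)=0$. Subsegments of a tight segment are tight. If one tight segment ends where another starts, they are collinear and their union is tight.

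Let $\pi$ be a coupling of $g$ and $f$ that leaves their common part in place and moves $(g-f)_+$ optimally onto $(f-g)_+$. By duality, $\pi$ is concentrated on the endpoints $(y,x)$ of tight segments.

Given a point $x$ and a unit vector $\theta$, we use the coordinates $z=x+z_1\theta+z_2\theta^\perp$.

**Lemma 1.** *Let $[x-2\ell\theta,x+2\ell\theta]$ be tight and let $|z_1|\le\ell$. Then:*

*(i) $|u(z)-u(x)-z_1|\le z_2^2/(2\ell)$;*

*(ii) a tight segment of length $\ell$ ending at $z$ has a direction $\theta'$ with $|\theta'-\theta|\le3|z_2|/\ell$.*

*Proof.* For (i), apply the Lipschitz bound between $z$ and each end of the given segment.

For (ii), let $P=x+2\ell\theta-z$ and $\hat P=P/|P|$. Then $|P|\ge\ell$, and (i) gives $u(z+P)-u(z)\ge|P|-z_2^2/\ell$. Therefore
$$|P|+\ell-\frac{z_2^2}\ell\le u(z+P)-u(z-\ell\theta')\le|P+\ell\theta'|\le|P|+\ell-\frac\ell4|\hat P-\theta'|^2 .$$
So $|\hat P-\theta'|\le2|z_2|/\ell$. Also $|\hat P-\theta|\le|z_2|/\ell$. ∎

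*Definition 2.* Let $M\ge1$. A point $x$ is *$(\ell,M)$-regular*, with direction $\theta$, if the following hold.

* The disc of radius $200\ell$ about $x$ lies in $\mathcal A$, and $[x-200\ell\theta,x+200\ell\theta]$ is tight.
* For each $0<b\le\ell$, $\pi$ gives mass at least $M\ell b$ to segments that cross the rectangle $\{|z_1|\le10\ell,\ |z_2|\le b\}$ from the side $z_1=-10\ell$ to the side $z_1=10\ell$.

**Lemma 2.** *If demand is imbalanced of order $\alpha>0$, the points of $\mathcal A$ that are not $(\ell,M)$-regular have area at most $C(M\ell)^{1/(1+\alpha)}$.*

*Proof.* Let $\mathcal D$ be a disc of radius $h$. Suppose $f-g\ge\eta$ on the concentric disc $8\mathcal D\subset\mathcal A$, where $0<\eta\le1$. Put $L=400M\ell/\eta$. We claim that the irregular points of $\mathcal D$ have area at most $ChL$. We may assume $L\le h$.

The coupling $\pi$ brings mass of density at least $\eta$ to $2\mathcal D$ from outside $8\mathcal D$. By compactness, every $x\in2\mathcal D$ is therefore the end of a tight segment of length $6h$. Let $\theta(x)$ be the direction of one such segment. Let $\ell_+(x)$ be the supremum of the lengths of tight segments starting at $x$; this is a Borel function. Put $E=\{x\in\mathcal D:\ell_+(x)<L\}$.

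For each integer $1\le k\le h/L$ let $E_k=\{x-kL\theta(x):x\in E\}\subset2\mathcal D$. On $E_k$ we have $kL\le\ell_+<(k+1)L$, so these sets lie in disjoint Borel sets. Apply Lemma 1(ii) with length $kL/2$. The directions at two points $z,z'\in E_k$ differ by at most $6|z-z'|/(kL)$, the bound being trivial if $|z-z'|>kL/2$. Thus $E$ is a 7-Lipschitz image of $E_k$. It follows that $\lfloor h/L\rfloor|E|\le49|2\mathcal D|$, so $|E|\le ChL$.

Now let $x\in\mathcal D\setminus E$ and $\theta=\theta(x)$. Then $[x-L\theta,x+L\theta]$ is tight, and $L\ge400\ell$. Consider the segments of $\pi$ that come from outside $8\mathcal D$ and end in
$$\{L/4\le z_1\le L/2,\ |z_2|\le b/10\}.$$
Their mass is at least $\eta Lb/20\ge M\ell b$. By Lemma 1(ii), their slopes are at most $b/L$ in absolute value. So they cross the rectangle of Definition 2, and $x$ is regular. This proves the claim. The case $g-f\ge\eta$ follows by reversing all segments and replacing $u$ by $-u$.

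The points of $\mathcal A$ at distance between $d$ and $2d$ from $\Gamma$ are covered by $O(1/d)$ such discs, with $h=d/16$ and $\eta=cd^\alpha$. The irregular ones among them have area at most $C\min\{d,M\ell d^{-\alpha}\}$. Summing over dyadic $d$ completes the proof. ∎

**4.2. Classes of demands.** Let $p=\min\{3/5,1/(1+\alpha)\}$ if demand is imbalanced of order $\alpha$. Let $p=0$ if no imbalance is assumed. In both cases the area in Lemma 2 is at most $C(M\ell)^p$.

Fix $\gamma\in(0,1/2)$; constants may now depend on $\gamma$. For a small parameter $r>0$, put
$$\Lambda=\log(1/r),\qquad\tau=\Lambda^8r^{-2},\qquad\zeta=\tau^{-1/2},\qquad N_0=\Lambda^9r^{p-2}.$$

*Boxes.* Fix $K$ with $K^{(1-p)/2}\ge13$, and let $\ell_k=K^kr$ and $b_k=K^{k(1-p)/2}r$. Let $H_0=\mathcal A$. For $k\ge1$ let $H_k$ be the set of $(\ell_k,\Lambda^2)$-regular points. Only $O(\Lambda)$ of these sets are nonempty.

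For $x\in H_k$ with $k\ge1$, let $B_k(x,t)=\{|z_1|\le t\ell_k,\ |z_2|\le tb_k\}$. We use the same notation for $x\in H_{k+1}$. Let $B_0(x,t)$ be the disc of radius $tr$ about $x$. For $t\le10$,
$$B_k(x,t)\cap B_k(x',t)\ne\emptyset\quad\Longrightarrow\quad B_k(x',t')\subset B_k(x,3t+2t').\tag{3}$$
This is clear for $k=0$. For $k\ge1$, project a common point onto the axis through $x'$. In the coordinates at $x$, the projection has $|z_1|\le2t\ell_k$ and $|z_2|\le2tb_k$. Lemma 1(ii), with length $100\ell_k$, shows that the two directions differ by at most $b_k/\ell_k$. Every point of $B_k(x',t')$ differs from the projection by at most $(t+t')\ell_k$ along that axis and $t'b_k$ across it. This gives (3).

At each level $k$, choose a maximal set of points $x\in H_k$ whose *cores* $B_k(x,1)$ are disjoint. Call the corresponding sets $B_k(x,5)$ *boxes*. By (3), they cover $B_k(x',1)$ for every $x'\in H_k$. Keep a box only if it is not covered by the boxes of higher levels. The kept boxes cover $\mathcal A$.

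*Classes.* Give each location a list consisting of one kept box that contains it and all kept boxes whose cores contain it. The list has $O(\Lambda)$ entries. Each demand is assigned a box chosen uniformly from the list of its location.

Independently of that choice, label the demand *large* with probability $1/2$ if $E[w\mid\xi]\ge(1-\gamma/2)w^*$, and with a fixed probability $\gamma'\in(0,1/2)$ otherwise. Demands that are not large are *ordinary*. Let $w_{\rm L}$ and $w_{\rm O}$ be the mean works given the two labels. Then $w_{\rm O}\ge\bar w/2$, and we take $\gamma'$ so small that $w_{\rm L}\ge(1-\gamma)w^*$.

A *class* $j$ is a pair consisting of a kept box and a label. Let $\mu_j$ be its probability and $k(j)$ its level. Let $f_j$ and $g_j$ be the laws of $X$ and $Y$ given the class. Each label has conditional probability at least $\gamma'$, so assumption 5 gives
$$g_j\ge\kappa\nu,\qquad\text{where }\kappa=\gamma'\kappa_0 .$$

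**Lemma 3.** *The class probabilities satisfy $cr^2/\Lambda\le\mu_j\le C\ell_{k(j)}b_{k(j)}$, and*
$$\sum_j\sqrt{\mu_j}\le C\Lambda^3r^{p-1},\qquad\sum_j\mu_j\frac{b_{k(j)}^2}{\ell_{k(j)}}\le C\Lambda^3r^{1+p}.$$

*Proof.* A core of level $k$ has area at least $c\ell_kb_k$ inside $\mathcal A$. This and assumption 4 give the bounds on $\mu_j$.

The core of a kept box $B_k(x,5)$ contains no point $x'\in H_{k+1}$. Otherwise (3) would give $B_k(x,5)\subset B_k(x',13)\subset B_{k+1}(x',1)$, and the box would not have been kept. By Lemma 2, level $k$ therefore has at most $C\Lambda^2\ell_k^p/(\ell_kb_k)$ kept boxes.

Finally, $\ell_k^p(\ell_kb_k)^{-1/2}\le r^{p-1}$ because $p\le3/5$, and $\ell_k^{p-1}b_k^2=r^{1+p}$. Sum over the $O(\Lambda)$ levels. ∎

**4.3. Changing the service rates.** To keep its reserve balanced, a vehicle must serve overstocked classes slightly more often. We show that this can be done with little waste.

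Write $\pi(dy,dx)=g(dy)\Pi(y,dx)$, and let $f'_j=g_j\Pi$. Then $\sum\mu_jf_j=\sum\mu_jf_j'=f$.

Fix a bi-Lipschitz map from the unit square onto $\mathcal A$, and call the images of dyadic squares *cells*. We use cells down to a side length comparable to $r$, chosen so that two finest cells sharing a side have a union of diameter at most $r$.

The *test vectors* $\chi$, indexed by classes, are the coordinate vectors together with $(f_j(R))_j$ and $(f_j'(R))_j$ for all cells $R$. There are $O(\Lambda r^{-2})$ of them. Their entries lie in $[0,1]$, and $\tau\langle\mu,\chi\rangle\ge c\Lambda^7$. Call a vector $D$ with $\sum_j D_j=0$ *good* if
$$|\langle D,\chi\rangle|\le\Lambda^2\sqrt{\tau\langle\mu,\chi\rangle}\qquad\text{for every test vector }\chi.\tag{4}$$
For good $D$ put $\tilde\mu=\mu+D/\tau$. This is a probability vector, and $|\tilde\mu_j-\mu_j|\le\mu_j/2$ for small $r$. Let $\tilde f,\tilde f',\tilde g$ be the mixtures of $f_j,f_j',g_j$ with weights $\tilde\mu_j$.

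**Lemma 4.** *For small $r$ and good $D$, there is a kernel $G_D$ from positions to classes such that $\tilde gG_D=\tilde\mu$ and*
$$\sum_j\iint e(y,x)\,f_j(dx)\,G_D(y,j)\,\tilde g(dy)\le C\Lambda^3r^{1+p}.$$

*Proof. Step 1: $\tilde f'$ and $\tilde f$ can be coupled within distance $r$.* Let $\Theta=\tilde f'-\tilde f$. By (4), $|\Theta(R)|\le Crd/\Lambda^2$ for a cell $R$ of side $d$.

Work in the unit square. Let $\mathcal S$ be a union of finest cells, with perimeter $P$ inside the open square. Let $\eta_R$ be the fraction of $R$ that lies in $\mathcal S$. Telescoping over the levels gives
$$\Theta(\mathcal S)=\sum_R\ \sum_{R'\text{ child of }R}(\eta_{R'}-\eta_R)\,\Theta(R').$$
By the $L^1$ Poincaré inequality, $|\eta_{R'}-\eta_R|\le CP_R/d$, where $P_R$ is the perimeter of $\mathcal S$ inside $R$. Each level contributes at most $CrP/\Lambda^2$, so $|\Theta(\mathcal S)|\le CrP/\Lambda$.

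The finest cells outside $\mathcal S$ that share a side with it have $\tilde f$-mass at least $crP$, because $\tilde f\ge f/2$. For small $r$, Hall's condition therefore holds for moving $\tilde f'$ to $\tilde f$ between equal or adjacent cells. This proves the claim.

Consequently $\tilde f'=\sum_j\tilde\mu_j\,\mathrm{Law}(Z_j)$, where $Z_j$ lies within distance $r$ of the box of class $j$.

*Step 2: rerouting along the flow.* Let class $j$ have center $x$ and level $k\ge1$. Let $\mathcal C_j$ be the set of segments that cross its rectangle in Definition 2, with $\ell=\ell_k$ and $b=b_k$. Let $y_j$ and $x_j$ be the entry and exit points of a segment drawn from $\pi(\cdot\mid\mathcal C_j)$. By Lemma 1(i),
$$e(y_j,z)+e(z,x_j)\le Cb_k^2/\ell_k\qquad\text{for all }z\in B_k(x,6).\tag{5}$$
At level 0 put $y_j=x_j=Z_j$; then (5) is trivial. Let $\beta=\sum_j\tilde\mu_j\,\mathrm{Law}(y_j)$.

Let $v$ be any 1-Lipschitz function and put $\phi=v-u$. Then $\phi(x)-\phi(y)\le e(y,x)$, so $\phi$ is nonincreasing along tight segments. By (3) and the disjointness of the cores, each point lies in $O(\Lambda)$ of the rectangles. Since $\tilde g\ge g/2$,
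$$\int\phi\,d(\tilde g-\tilde f')\ge\frac12\int(\phi(y)-\phi(x))\,d\pi\ge\frac c\Lambda\sum_{j:\,k(j)\ge1}\pi(\mathcal C_j)\,E[\phi(y_j)-\phi(x_j)].$$
Regularity gives $\pi(\mathcal C_j)\ge\Lambda^2\ell_kb_k\ge c\Lambda^2\tilde\mu_j$. So for small $r$ the right-hand side is at least $\sum_j\tilde\mu_jE[\phi(y_j)-\phi(x_j)]$. Also $\phi(x_j)\le\phi(Z_j)+e(Z_j,x_j)$. Using (5) and Lemma 3, we obtain
$$\int\phi\,d(\beta-\tilde g)\le\sum_j\tilde\mu_jE[\phi(x_j)-\phi(Z_j)]\le C\Lambda^3r^{1+p}.$$

By duality, the supremum of the left-hand side over $v$ is the least mean waste of a coupling of $\tilde g$ and $\beta$. Take an optimal coupling, and attach to its second coordinate the index $j$ in the mixture $\beta$. Let $G_D$ be the conditional law of $j$ given the first coordinate. The bound follows from $e(y,x)\le e(y,y_j)+e(y_j,x)$, (5) and Lemma 3. ∎

**4.4. The policy.** Waiting demands are held in a common first-come, first-served *line*, in a *store*, or in the *reserve* of a vehicle. Let $Q$ be the sum of the label means $w_{\rm L},w_{\rm O}$ over the demands in the line. The store has a size parameter $A\ge0$, and is *full* if it holds at least $A/\varepsilon$ demands.

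*The dispatching rule.* Each large arrival is *flagged* with probability $\zeta$.

* An unflagged arrival joins the line.
* A flagged arrival that finds $Q\ge\gamma/\varepsilon$ joins the store, or the line if the store is full.
* A flagged arrival that finds $Q<\gamma/\varepsilon$ joins the line. It is followed by the oldest demand in the store, if there is one.

Whenever the line is nonempty and some vehicle is free, the vehicle that has been free longest takes the first demand and performs one *step*.

*The routing rule.* The steps of a vehicle are grouped into *cycles*, and its cycles into *runs*. A run begins with an empty reserve, at a point drawn from $\nu$. The trip to the very first such point belongs to the first step. A step that starts at position $y$ proceeds as follows.

1. Put the new demand in the reserve.
2. Draw a class $J$ from $G_D(y,\cdot)$. Here $D_j$ is the number of class $j$ demands received, minus the number of times class $j$ was drawn, in the completed cycles of this run.
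3. Drive to the oldest class $J$ demand in the reserve and serve it. If there is none, drive to a point drawn from $g_J$; we call this a *dummy* service.
4. At the new position $Y$, end the cycle with probability $\kappa\,(d\nu/dg_J)(Y)$.

The run is aborted if a cycle ends and the updated $D$ is not good, or if a cycle reaches $\lfloor\Lambda^2\rfloor$ steps without ending. In that case, within the same step, the vehicle serves its whole reserve and drives to a new point drawn from $\nu$.

*Order of revealing the randomness.* In Lemma 5, and in the bound on $R_n$ below, we reveal the demands in their order of entry to the line. With each entry we reveal the whole outcome of the step that it triggers. A flag that may release a stored demand is read after the step of the flagged arrival. Three facts follow.

* After any step, the vehicle that performs the next step is determined. It is the one that finishes its assigned steps first. Every vehicle performs infinitely many steps.
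* The next entry has class $j$ with conditional probability $\mu_j(1+O(\zeta))$. Indeed, unless one of two independent coins of probability $\zeta$ comes up, it is the next arrival. Moreover, only its label has been used before its step.
* Only the class of a demand in a reserve has been used. So a demand served in part 3 is a fresh sample from its class, and $Y$ has law $g_J$. The cycle therefore ends with probability $\kappa$ whatever the past. Given that it ends, $Y$ has law $\nu$.

**Lemma 5.** *For small $r$ the following hold.*

*(a) A reserve holds $O(N_0)$ demands, and a step lasts time $O(N_0)$.*

*(b) The duration of consecutive steps of a vehicle equals the work received in them plus their waste, up to $O(N_0)$.*

*(c) Given the past, the expected waste of the next $\lceil r^{-3}\rceil$ steps of the fleet is $O(N_0)$.*

*Proof.* The size of the reserve at the end of a step equals the number of dummy services so far in the run. The number of dummies of class $j$ is the largest excess so far of draws over receipts in that class. By (4) and Lemma 3, a run has at most
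$$\sum_j\big(\Lambda^2\sqrt{\tau\mu_j}+\Lambda^2\big)=O(N_0)$$
dummies. This proves (a), and (b) follows from Section 2.2. It also shows that dummies, aborts and repositioning cause $O(N_0)$ waste per run.

For (c) it suffices to consider one vehicle. Let $\mathcal F_n$ be the past at the moment when cycle $n$ of a run is known to be next, before its starting position is revealed. That position has law $\nu$, and the current vector $D^n$ is known. The kernel $P(y,\cdot)=\sum_jG_{D^n}(y,j)g_j$ preserves $\tilde g$. Write $P=\kappa\nu+P'$, where $P'$ describes the steps that do not end the cycle. Then
$$\tilde g=\kappa\sum_{l\ge0}\nu P'^{\,l}.$$
So, if cycles were never cut short, the starting positions of the steps of a cycle would have expected occupation measure $\tilde g/\kappa$. Class $j$ would be drawn $\tilde\mu_j/\kappa$ times on average. By Lemma 4, the trips to demands in part 3 have expected waste at most $C\Lambda^3r^{1+p}$ per cycle.

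We now show that runs are long. A cycle is cut short with probability at most $e^{-c\Lambda^2}$. Fix a test vector $\chi$ and write $\bar\chi=\langle\mu,\chi\rangle$. Then
$$E[\langle D^{n+1},\chi\rangle\mid\mathcal F_n]=\Big(1-\frac1{\kappa\tau}\Big)\langle D^n,\chi\rangle+O\big(\zeta\bar\chi+e^{-c\Lambda^2}\big).$$
The increment is a difference of two variables in $[0,\Lambda^2]$ with conditional means $O(\bar\chi)$. So its conditional variance is $O(\Lambda^2\bar\chi)$.

Solve this recursion from $D^0=0$, setting the martingale differences to zero after the run ends. While the run lasts, $\langle D^n,\chi\rangle$ is the sum of two terms. The first is a bias of size $O(\tau\zeta\bar\chi+1)=O(\sqrt{\tau\bar\chi})$. The second is a sum of geometrically weighted martingale differences, each $O(\Lambda^2)$, with total conditional variance $O(\Lambda^2\tau\bar\chi)$.

Freedman's inequality [7] states that martingale differences bounded by $b$, with total conditional variance at most $V$, have a sum exceeding $x$ in absolute value with probability at most $2\exp(-x^2/(2V+2bx))$. Hence (4) fails for this $\chi$ and $n$ with probability at most $2e^{-c\Lambda^2}$.

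By a union bound, a new run survives $\lceil r^{-3}\rceil$ cycles with conditional probability at least $1/2$. So the next $\lceil r^{-3}\rceil$ steps meet at most three runs on average. The current cycle wastes $O(\Lambda^2)$, apart from the terms already charged to runs. The later cycles waste $O(r^{-3}\Lambda^3r^{1+p})=O(N_0)$ in expectation. ∎

**4.5. Performance of the policy.** Just before arrival $n$, define the following quantities:

* $U_n$, the total work in the line and the store;
* $Q_n$, the value of $Q$;
* $S_n$, the number of demands in the store;
* $F_n=Q_n+w_{\rm L}S_n$.

Demands in the line and the store have been examined only for their labels. Given the labels, the arrival epochs and the steps begun so far, their works are therefore independent and $F_n$ is the conditional mean of $U_n$. At most $2Q_n/\bar w$ of these demands are ordinary, so
$$EN(a_n)\le\frac{EU_n}{w_{\rm L}}+\frac{2EQ_n}{\bar w}+O(N_0).\tag{6}$$
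Moreover,
$$\lambda T\le\sup_nEN(a_n).\tag{7}$$
To see (7), bound $\int_0^tN$ by $\sum_{a_n\le t}N(a_n)(a_{n+1}-a_n)$ and take expectations. For any $\eta>0$, the terms with $n>(1+\eta)\lambda t$ are negligible, by $N(a_n)\le n$ and Chernoff's bound.

Fix $n$, and let $k\le n$ be the last index with $Q_k=0$. Let $\omega_l$ be the waste of the at most two steps triggered by the entries at epoch $a_l$. Lemma 5(a),(b) gives
$$U_j-U_i\ge\sum_{l=i}^{j-1}\Delta_l-CN_0\qquad(i\le j),\tag{8}$$
$$U_j-U_i\le\sum_{l=i}^{j-1}\Delta_l+\sum_{l=k}^{n-1}\omega_l+CN_0\qquad(k\le i\le j\le n).\tag{9}$$
For (9), note that all vehicles are busy on $[a_k,a_n)$. The steps begun in that interval belong to entries made in it.

**Lemma 6.** *If $N_0r^3\le c\varepsilon$ for a sufficiently small $c$, then*
$$U_n+\gamma\bar w\varepsilon(n-k)\le V_n+R_n+CS_k+CN_0,\tag{10}$$
*where $V_n$ is stochastically at most $V^\gamma$, $R_n\geq0$, and $ER_n\le CN_0$.*

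*Proof.* We have $U_k\le CS_k$. So (10) follows from (9) with
$$V_n=\max_{i\le n}\sum_{l=i}^{n-1}(\Delta_l+2\gamma\bar w\varepsilon),\qquad R_n=\max_{i\le n}\sum_{l=i}^{n-1}(\omega_l-\gamma\bar w\varepsilon).$$
The claim about $V_n$ follows by reversing the order of summation.

Counting backward from $n-1$, split the indices into blocks of length $\lfloor r^{-3}/2\rfloor$. Let $Z$ be the waste of a block. By Lemma 5, at every index the conditional expectation of the current and remaining waste of the block is at most $C_1N_0$, for some constant $C_1$. Expand $Z^h$ into ordered products and condition successively, as in Khas'minskii's lemma. This gives $E[Z^h\mid\text{past}]\le h!(C_1N_0)^h$, and hence
$$E[e^{Z/(2C_1N_0)}\mid\text{past}]\le2 .$$
Thus the last $h$ blocks waste more than $2C_1N_0(h+x)$ with probability at most $(2/e)^he^{-x}$. For small $c$, the term $\gamma\bar w\varepsilon$ sums to at least $2C_1N_0$ over a full block. Summing over $h$ gives $P(R_n>2C_1N_0(1+x))\le Ce^{-x}$. ∎

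**Theorem 3.** *Under assumptions 1–5, if demand is imbalanced of order $\alpha\ge1$, then for $\rho$ near 1,*
$$T^*\le C(1-\rho)^{-(2\alpha+1)/(\alpha+2)}\log^C\frac1{1-\rho}.$$
*Without any imbalance assumption, the same bound holds with exponent 2.*

*Proof.* Take $A=0$, so the store stays empty. Choose $r$ with $N_0r^3=\Lambda^9r^{1+p}=c\varepsilon$. By (2) and (10), $EQ_n=EU_n\le C(1/\varepsilon+N_0)$. Now (6) and (7) give
$$T\le C\varepsilon^{-1}+C\varepsilon^{-(2-p)/(1+p)}\log^C(1/\varepsilon).$$
Substitute $p=1/(1+\alpha)$ or $p=0$. ∎

**Theorem 4.** *Under assumptions 1–5, if demand is imbalanced of order $\alpha<1$, then*
$$\lim_{\rho\to1}(1-\rho)T^*=\frac{\sigma^2}{2mw^*}.$$

*Proof.* By Theorem 1, only the upper bound remains. Now $p>1/2$. Take $r=\varepsilon^{2/3}$, so that
$$N_0=o(1/\varepsilon),\qquad N_0r^3=o(\varepsilon),\qquad\zeta=\varepsilon^{2/3}\Lambda^{-4}.$$
Fix $A\ge1$. All estimates below are uniform in $n$. By (10),
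$$EF_n=EU_n\le CA/\varepsilon,\qquad E(n-k)\le CA/\varepsilon^2.$$

We first prove that, as $\varepsilon\to0$,
$$P(S_k>0)\to0,\qquad P(Q_n>2\gamma/\varepsilon,\ S_n<A/\varepsilon)\to0.\tag{11}$$
Fix a large $A'$, and let $I$ be the set of indices $i\geq 1$ in $[n-2A'/\varepsilon^2,n]$. Except with probability $CA/A'$, we have $n-k\le A'/\varepsilon^2$. Let $p_{\rm L}$ be the probability of the label large. The following four estimates hold uniformly over $i\le j$ in $I$, where $o_P$ means small in probability.

(i) $\sum_{l\in I}\omega_l=o_P(1/\varepsilon)$. By Lemma 5(c) and $r^{-3}=\varepsilon^{-2}$, this sum has mean $O(N_0)$.

(ii) The number of flagged arrivals with index in $[i,j)$ is $p_{\rm L}\zeta(j-i)+o_P(1/\varepsilon)$. This is Kolmogorov's inequality.

(iii) $\big|\sum_{l=i}^{j-1}\Delta_l\big|\le\frac12w_{\rm L}p_{\rm L}\zeta(j-i)+o_P(1/\varepsilon)$. By Donsker's theorem, these sums are uniformly $O_P(1/\varepsilon)$, and uniformly $o_P(1/\varepsilon)$ over $j-i\le\varepsilon^{-7/4}$. For longer stretches, $\varepsilon\zeta(j-i)\to\infty$.

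(iv) $U_i-F_i=o_P(1/\varepsilon)$. Apply Markov's inequality to $F$ at $O(\varepsilon^{-1/4})$ equally spaced indices, and use $F_{i+1}\le F_i+C$. This gives $\max_IF_i\le C\varepsilon^{-7/4}$ with probability tending to one. Conditionally, $U_i-F_i$ is a sum of at most $CF_i$ independent, bounded, centered terms. Hoeffding's inequality and a union bound give $\max_I|U_i-F_i|\le\varepsilon^{-15/16}$ with probability tending to one.

Work on the event $n-k\le A'/\varepsilon^2$, and suppose $S_k>0$. Let $i<k$ be the last index in $I$ with $Q_i\ge\gamma/\varepsilon$, or the first index of $I$ if there is none. The store cannot grow after arrival $i$ and before arrival $k$. It is therefore nonempty throughout, and every flagged arrival strictly between them releases a demand. From $Q=F-w_{\rm L}S$, (8) and (ii)–(iv),
$$0=Q_k\ge Q_i+\tfrac12w_{\rm L}p_{\rm L}\zeta(k-i)-o_P(1/\varepsilon).$$
Either $Q_i\ge\gamma/\varepsilon$, or $i$ is the first index of $I$. In the second case $i>1$, since otherwise nothing would ever have been stored, and so $k-i\ge A'/\varepsilon^2-1$. In both cases the display holds only with probability tending to zero.

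Next suppose $Q_n>2\gamma/\varepsilon$ and $S_n<A/\varepsilon$. Let $i\in[k,n)$ be the last index with $Q_i<\gamma/\varepsilon$. The store cannot shrink after arrival $i$, so it is never full before arrival $n$. Every flagged arrival strictly between them is therefore stored. From (9) and (i)–(iv), $Q_n\le Q_i+o_P(1/\varepsilon)$. Again the supposed event has probability tending to zero. Letting $A'\to\infty$ proves (11).

Since $S_k\le A/\varepsilon+1$, (10) and (11) give
$$E(U_n-V_n)_+=o(1/\varepsilon).\tag{12}$$
Thus $EF_n\le C/\varepsilon$ for small $\varepsilon$, with $C$ independent of $A$. Let $\mathcal E=\{Q_n>2\gamma/\varepsilon\}$. Markov's inequality for $S_n$ and (11) give $P(\mathcal E)\le C/A+o(1)$. Also
$$EQ_n\le2\gamma/\varepsilon+E[F_n;\mathcal E]=2\gamma/\varepsilon+E[U_n;\mathcal E].$$
By (12) and the uniform integrability of $\varepsilon V^\gamma$, the term $\varepsilon E[U_n;\mathcal E]$ vanishes as first $\varepsilon\to0$ and then $A\to\infty$.

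Combining (2), (6), (7) and (12), we obtain
$$\limsup_{\rho\to1}\,\varepsilon T^*\le\frac{\bar w}m\left(\frac{\sigma^2}{2\bar ww^*(1-\gamma)(1-2\gamma)}+\frac{4\gamma}{\bar w}\right).$$
Let $\gamma\to0$. ∎

*Remark.* Imbalance was used only through Lemma 2. So (1) holds under assumptions 1–5 whenever the irregular points have area at most $C(M\ell)^p$ for some $p>1/2$.

## 5. Relationship between balanced and imbalanced behavior

**5.1. Pickup and delivery.** Suppose that $(X,Y)$ has a joint density bounded above and below, and that the other assumptions of Section 2 hold. Let $\sigma>0$, as is the case whenever $c_a>0$.

* *Balanced demand.* If $f=g$, Theorem 2 with $v=0$ and $\mathcal S=\mathcal A$ gives $T^*\ge c(1-\rho)^{-2}$. Theorem 3 matches this up to logarithms.
* *Zonal demand.* Suppose that $f$ and $g$ are constant on each of finitely many zones with piecewise smooth boundaries, and differ in every zone. Then $\alpha=0$, and (1) holds however small the differences are.
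* *Smooth demand.* Suppose that $f$ and $g$ are $C^1$ near $\mathcal A$ and that $\nabla(f-g)\ne0$ wherever $f=g$. Then $\alpha=1$, with $\Gamma=\partial\mathcal A\cup\{x\in\mathcal A:f(x)=g(x)\}$. By Theorems 1 and 3, $T^*$ has order $(1-\rho)^{-1}$ up to logarithms.

**5.2. Random returns to a depot.** Consider the DTRP with $\xi=X$ and a bounded on-site time $s_0$ independent of $X$. After each job, independently and with probability $1/q$, the vehicle must return to a depot $x_0\in\mathcal A$. Let $\iota$ be the indicator of a return, and count the return trip as part of the service.

Then $f-g=(f-\delta_{x_0})/q$. So assumption 5 holds, demand is imbalanced of order 0, and we may take $u(x)=|x-x_0|$. The work is $w=s_0+2\iota|X-x_0|$. With $\bar r=E|X-x_0|$ and $r_{\max}=\max_{x\in\mathcal A}|x-x_0|$, the load is
$$\rho=\frac{\lambda\bar s_0}m+\frac{2\lambda\bar r}{mq},$$
and Theorem 4 gives
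$$\lim_{\rho\to1}(1-\rho)T^*=\frac{c_a^2(\bar s_0+2\bar r/q)^2+\operatorname{Var}(s_0+2\iota|X-x_0|)}{2m(\bar s_0+2r_{\max}/q)}.$$

This load is exactly that of vehicles of capacity $q$ in [3, §7.1], where the system time has order $(1-\rho)^{-2}$. Under a capacity limit, a vehicle that drifts outward lengthens its trip home. Under random returns, the mean cost of returning does not depend on the order of service, so outward travel can be used to choose among demands at no loss.

## 6. On the tightness of the exponents

For $\alpha\ge1$, take $\mathcal A=[0,1]^2$ and
$$f=1,\qquad g(x)=1+\psi'(x_1),\qquad\psi(t)=\frac{t^{1+\alpha}(1-t)}{2(1+\alpha)}.$$
Then $1/2\le g\le3/2$. Demand is imbalanced of order $\alpha$, where $\Gamma$ consists of $\partial\mathcal A$ and the segment $x_1=(1+\alpha)/(2+\alpha)$.

**Theorem 5.** *For these marginals and any model satisfying assumptions 1–5,*
$$\lim_{\rho\to1}\frac{\log T^*}{\log(1/(1-\rho))}=\frac{2\alpha+1}{\alpha+2}.$$

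*Proof.* Theorem 3 gives the upper bound. For Lipschitz $v$, integration by parts gives $\int v\,d(f-g)=\int\psi(x_1)\,\partial_1v\,dx$. Since $\psi\ge0$, we may take $u(x)=x_1$.

Apply Theorem 2 with $v(x)=\max\{x_1,a\}$ and $\mathcal S=\{x_1\le a\}$. Then $f(\mathcal S)=a$ and
$$\delta=\frac m\lambda-\bar w+\int_0^a\psi\le C(\varepsilon+a^{2+\alpha}).$$
With $a=\varepsilon^{1/(2+\alpha)}$ we obtain $T^*+1\ge c\,a^3/\varepsilon^2=c\,\varepsilon^{-(2\alpha+1)/(\alpha+2)}$. ∎

Together with the balanced case, this realizes every exponent in $[1,2]$. It also shows that Theorem 4 does not extend to any order $\alpha>1$.

## 7. Conclusions

When jobs move their vehicles, the growth of delay near saturation depends on the flow of empty vehicles. With no flow, the inverse square law of the DTRP persists. With imbalance of order below one, the optimal delay is asymptotically that of a single server without travel that keeps its largest jobs waiting. Weak flow over part of the region produces the exponents in between.

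Several questions remain. We have not determined the exact power of the logarithm for $\alpha\ge1$, or the constant in the borderline case $\alpha=1$. The proofs use bounded service times and assumption 5, and we do not know whether the latter can be dropped. The policy solves a transport problem in every cycle and is designed for the limit $\rho\to1$. A simpler rule with the same limit would be of practical interest.
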